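\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lsq}{\mathcal{L}_{\rm sq}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}}

\title{The Exact Limits of Label-Free Evaluation\\ under Augmentation Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmentation overlap theory suggests that the downstream performance of an encoder can be predicted without labels, from the way augmented views of different samples meet. How accurate such a prediction can be has remained unclear. In this paper, we determine the best approximation factor that any label-free metric can guarantee for the least-squares linear-probe risk. Let $\gamma$ be the intra-class spectral gap of the augmentation graph, $B$ the effective number of views, and $N$ the number of unlabeled samples. For $1\ll N\ll B/\log B$, the optimal factor is exactly $1/\gamma$, and overlap between different samples cannot improve it. For $N\gg B/\log B$, both the risk and the linear accuracy can be estimated consistently, even when almost every sample is isolated. If the marginal distribution of a view is known, this single jump becomes an infinite ladder: for $B^{1-1/t}\ll N\ll B^{1-1/(t+1)}$, the optimal factor is exactly $\coth^2(t\artanh\sqrt\gamma)$. The upper bounds hold for every augmentation with finite $B$. The lower bounds already hold for choosing between two encoders under label-preserving random cropping.
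\end{abstract}

\section{Introduction}

Contrastive learning trains encoders without labels \citep{chen2020}, but the encoders are still compared with labels, by fitting a linear classifier to each one. Many label-free metrics have been proposed to remove this last dependence \citep{reed2021,garrido2023,thilak2024}. Their support is mainly empirical, and their reliability varies with the architecture and the training objective \citep{arputharaj2026}.

The augmentation overlap theory of \citet{zhang2025}, which extends \citet{wang2022}, gives a reason to expect that a reliable metric exists. It assumes that augmentations nearly preserve labels and that overlapping views connect each class. The unlabeled distribution then essentially determines the classes. On this basis, \citet{zhang2025} propose the Average Relative Confusion (ARC), which records how often views of different samples are confused, and they find that it tracks linear accuracy. They do not prove a guarantee for it. Moreover, a finite sample shows only fragments of the augmentation graph, and overlap between real images is rare \citep{saunshi2022}. This leads to two questions:
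\begin{quote}
\emph{Under augmentation overlap, how accurately can any label-free metric predict downstream performance? How many samples are needed before their overlap helps?}
\end{quote}

Previous theory gives two partial answers. With three conditionally independent views, the risk can be estimated consistently under a nondegeneracy condition \citep{steinhardt2016}, but this is the kind of assumption that overlap theory was designed to remove. With only an expansion or spectral assumption, disagreement between positive pairs bounds the error \citep{wei2021,haochen2021}. Such bounds lose a factor that grows as the overlap weakens. To our knowledge, it was not known whether a better metric could avoid this loss.

We answer both questions with matching upper and lower bounds, summarized in Table~\ref{tab:main}. The idea is that a chain of $t$ overlapping samples simulates $t$ steps of a random walk on the population augmentation graph. Such chains appear well before the sampled graph is connected, and we determine exactly what they reveal about an encoder. The paper is organized as follows.
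\begin{itemize}
\item Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setup} defines the problem.
\item Section~\ref{sec:walks} constructs metrics from short walks and shows how to estimate the walks from a mostly disconnected sample.
\item Section~\ref{sec:main} proves that these metrics are optimal. In particular, below $B/\log B$ samples, label consistency and connectivity do not suffice to tell a nearly perfect encoder from one at chance level.
\item Section~\ref{sec:applications} extends the results to linear accuracy and discusses existing metrics.
\end{itemize}

\begin{table}[t]
\centering
\caption{The optimal factor for the least-squares probe risk. Here $t\ge1$ is an integer, and $u\ll v$ means $u/v\to0$ as $B\to\infty$.}
\label{tab:main}
\medskip
\begin{tabular}{llll}
\toprule
View marginal & Sample size & Optimal factor & Result\\
\midrule
Unknown & $1\ll N\ll B/\log B$ & $1/\gamma$ & Theorem~\ref{thm:jump}\\
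Unknown & $N\gg B/\log B$ & $1$ & Theorem~\ref{thm:jump}\\
Known & $B^{1-1/t}\ll N\ll B^{1-1/(t+1)}$ & $\coth^2(t\artanh\sqrt\gamma)$ & Theorem~\ref{thm:ladder}\\
\bottomrule
\end{tabular}
\end{table}

\head{Remark.} Our results are worst-case and statistical. They describe what follows from the overlap assumptions alone, with no limit on computation. A metric can do better on a particular data set by using further structure.

\section{Related Work}\label{sec:related}

Earlier work approaches label-free evaluation from two directions.

\head{1) View of Representation Metrics.} Existing metrics use rotation prediction \citep{reed2021}, effective rank \citep{garrido2023}, discriminant analysis of augmented views \citep{thilak2024}, intrinsic dimension \citep{mordacq2026}, or confusion between samples \citep{zhang2025}. \citet{arputharaj2026} compare many such metrics, and \citet{kakati2026} reports label-free signals that improve while the encoder declines. We study the best possible metric.

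\head{2) View of Downstream Guarantees.} Unsupervised risk estimation goes back to \citet{dawid1979} and \citet{donmez2010}. \citet{steinhardt2016} solve it by the method of moments under conditional independence. \citet{wei2021} and \citet{haochen2021} bound downstream error through expansion of the augmentation graph. Our factor-$1/\gamma$ upper bound is a Poincar\'e inequality in the spirit of these two works. What is new is its optimality, and the exact sample sizes at which it can be improved.

\head{Estimation from Sublinear Samples.} Our proofs build on this literature. The scale $B/\log B$ is known from estimating the unseen part of a distribution \citep{valiant2011}. We use Poisson moment matching as in \citet{wu2019}, and signed weights in the style of \citet{orlitsky2016}. We show that such weights can be composed along a walk. The exponents $1-1/t$ occur in the work of \citet{kong2018}, who estimate the best linear fit from few \emph{labeled} examples by polynomial approximation. Their work is the closest analogue of Theorem~\ref{thm:ladder}. Walks and Chebyshev polynomials are also standard in spectrum estimation \citep{khetan2017,jin2023}. Our exact constant requires more than matching spectral moments: we construct two graphs on which every observable tree of at most $t$ samples has the same law.

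\section{Problem Setup}\label{sec:setup}

A natural sample $\bar x$ is drawn from an unknown distribution. A known augmentation maps it to a random view $x\in\X$. Two independent views of one natural sample form a positive pair $(x,x^+)$. As in \citet{zhang2025}, each view has a label $y(x)$, and the $K\ge2$ classes are balanced.

\head{Effective Number of Views.} An augmentation has \emph{size at most $B$} if there is a measure $\nu$ with $\nu(\X)\le B$ under which the view of every $\bar x$ has a density $a_{\bar x}\le1$. The logarithm of the least such $B$ is the maximal leakage of the augmentation \citep{issa2020}. For finite $\X$ we can take $B=|\X|$. Keeping $k$ random pixels with $256$ possible values gives $B=256^k$. Uniform noise in a ball gives the volume of the view space divided by that of the ball. We write $p(x)=\E\,a_{\bar x}(x)$ for the marginal density of a view.

\head{Overlap Assumptions.} We use label consistency and a quantitative population version of intra-class connectivity.

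\begin{assumption}[Label Consistency]\label{ass:label}
$\Pr[y(x)\ne y(x^+)]\le\alpha$.
\end{assumption}

\begin{assumption}[Intra-class Spectral Gap]\label{ass:gap}
For every square-integrable $g$,
\[
\tfrac12\E\big[(g(x)-g(x^+))^2\,\mathbf 1\{y(x)=y(x^+)\}\big]\ge\gamma\,\E\Var(g(x)\mid y).
\]
\end{assumption}

Conditional independence corresponds to $\alpha=0$ and $\gamma=1$. An \emph{$(\alpha,\gamma,B)$-instance} consists of a distribution, a labeling, and an augmentation of size at most $B$ that satisfy both assumptions. Throughout, $K$ and $\gamma\in(0,1)$ are fixed and $B\to\infty$.

\head{Evaluation on Downstream Tasks.} Fix $\sigma\in(0,1/K]$. An encoder $f:\X\to\mathbb S^{m-1}$ is \emph{admissible} if $m\ge K$ and $\Sigma=\E f(x)f(x)^\top\succeq\sigma I$. In particular, $m\le1/\sigma$. With $\mathbf e_k$ denoting the $k$-th basis vector, we consider
\[
\Lsq(f)=\min_W\E\|Wf(x)-\mathbf e_{y(x)}\|^2,\qquad
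\Err(f)=\inf_h\Pr[h(x)\ne y(x)].
\]
The infimum is over linear heads $h(x)=\arg\max_k(Wf(x)+b)_k$, with ties broken by any fixed order.

\head{Label-Free Metrics.} A metric receives the augmentation, the entire function $f$, and $N$ independent natural samples. The encoder is fixed before these samples are drawn. The metric may perform any randomized computation, so it may use arbitrarily many views of each sample. A \emph{selection rule} receives the same data and two encoders, and it chooses one of them.

\begin{definition}[Approximation Factor]
Let $\mathcal E$ be $\Lsq$ or $\Err$, and let $N=N(B)$.
\begin{itemize}
\item A factor $\rho\ge1$ is \emph{attainable} if for every $\varepsilon>0$ there is $\alpha>0$ such that, for all large $B$, some metric $M$ satisfies
\[
\Pr\big[M(f)-\varepsilon\le\mathcal E(f)\le\rho M(f)+\varepsilon\big]\ge1-\varepsilon
\]
for every $(\alpha,\gamma,B)$-instance and every admissible $f$.
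\item A factor $\rho$ is \emph{ruled out} if there is $\varepsilon>0$ with the following property. Every selection rule, on some $(0,\gamma,B)$-instance with admissible $f_1,f_2$, chooses an $f$ with $\mathcal E(f)>\rho\min_j\mathcal E(f_j)+\varepsilon$ with probability at least $1/2-o(1)$.
\end{itemize}
\end{definition}

A factor that is ruled out is not attainable, because choosing the encoder with the smaller score is a selection rule. Attaining the factor $1$ means estimating $\mathcal E(f)$ to arbitrarily small additive error, provided that $\alpha$ is small enough.

\section{Label-Free Metrics from Walks on the Augmentation Graph}\label{sec:walks}

We first express the downstream risk through walks, and then estimate the walks.

\head{From Intra-class Variance to Short Walks.} Let $Pg(x)=\E[g(x^+)\mid x]$. Let $P_0$ be the Markov operator that draws $x^+$ in the same way but stays at $x$ if the label would change, and put $L=I-P_0$. The intra-class covariance $S=\E\operatorname{Cov}(f(x)\mid y)$ depends on the labels. We approximate it by a polynomial in $L$. With $T_t$ the Chebyshev polynomial of degree $t$, define
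\[
Q_t(\lambda)=\frac{T_t\big(\frac{1+\gamma}{1-\gamma}\big)-T_t\big(\frac{1+\gamma-2\lambda}{1-\gamma}\big)}{T_t\big(\frac{1+\gamma}{1-\gamma}\big)+1},
\qquad \rho_t=\coth^2(t\artanh\sqrt\gamma).
\]
Let $S_t=\E\big[f(x)\,(Q_t(L)f)(x)^\top\big]$. For a symmetric matrix $A$, let $\Phi(A)$ be the average of the $K$ smallest eigenvalues of $\Sigma^{-1/2}A\Sigma^{-1/2}$.

\begin{lemma}\label{lem:sandwich}
Every admissible encoder satisfies $\Lsq(f)=\Phi(S)$ and
\[
S_t\preceq S\preceq\rho_tS_t,\qquad \Phi(S_t)\le\Lsq(f)\le\rho_t\Phi(S_t).
\]
The matrix inequality holds for every bounded vector-valued $f$.
\end{lemma}

Our metric is an empirical version of $\Phi(S_t)$. For $t=1$ we have $Q_1(\lambda)=\lambda$ and $\rho_1=1/\gamma$. Up to $O(\alpha)$, the matrix $S_1$ is the average covariance of the views of one sample. It can be estimated from two views per sample and involves no overlap between samples.

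\head{Estimating Walks from Fragments.} To take a further step from a view $x$, we need another sample that can produce $x$. If $p$ is known, importance weights correct for the chance that the sample contains none. If $p$ is unknown, we use signed weights that extrapolate from the number of samples that cover $x$.

\begin{lemma}\label{lem:walk}
Let $x_0,\dots,x_s$ be the stationary walk with operator $P$. Let $g_0,\dots,g_s$ be known functions with $|g_j|\le1$. From $s\ge1$ independent batches, each of $\Poi(n)$ natural samples, one can estimate $\E\prod_jg_j(x_j)$ as follows.
\begin{enumerate}
\item[(a)] If $p$ is known, then for every $\delta\in(0,1]$ there is an estimator with
\[
|\mathrm{bias}|\le(s-1)\delta,\qquad \mathrm{variance}\le\frac sn\Big(1+\frac B{\delta n}\Big)^{s-1}.
\]
\item[(b)] If $p$ is unknown, then for every $R>0$ there is an estimator with
\[
|\mathrm{bias}|\le(s-1)\frac B{Rn},\qquad \mathrm{variance}\le\frac sn\big(96e^{8R}\big)^{s-1}.
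\]
\end{enumerate}
\end{lemma}

The variance in (a) vanishes when $n\gg B^{1-1/s}$. Both errors in (b) vanish when $n\gg B/\log B$ and $B/n\ll R\ll\log B$.

\section{From Upper Bounds to Exact Limits}\label{sec:main}

The metrics above use only correlations along paths. A general metric can also use nearest neighbors, branching patterns of overlap, or networks trained on the sample. We now show that none of these improves the guarantee.

\subsection{A Single Jump under an Unknown Marginal}

\begin{theorem}[Optimal Factor with an Unknown Marginal]\label{thm:jump}\leavevmode
\begin{enumerate}
\item[(a)] If $N\to\infty$, the factor $1/\gamma$ is attainable for $\Lsq$.
\item[(b)] If $N\ll B/\log B$, every factor $\rho<1/\gamma$ is ruled out, for both $\Lsq$ and $\Err$.
\item[(c)] If $N\gg B/\log B$, the factor $1$ is attainable for $\Lsq$.
\end{enumerate}
\end{theorem}

The lower bound uses \emph{tile cropping}: an image consists of a fixed number $\ell$ of tiles, and a view is one tile chosen at random. Two encoders disagree on a set of tiles, and the selection rule must decide which class most of these tiles are attached to. A small mass of frequent tiles masks the overlaps that would reveal the answer. The same construction gives a stronger failure when only connectivity is assumed.

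\begin{corollary}[Connectivity Does Not Suffice for Evaluation]\label{cor:chance}
Let $K=2$, $\varepsilon>0$ and $N\ll B/\log B$. There is $\gamma>0$, depending only on $\varepsilon$, such that every selection rule has a $(0,\gamma,B)$-instance with the following properties. Within each class, the graph joining natural samples that can produce a common view has diameter at most $3$. One encoder has linear accuracy at least $1-\varepsilon$, and the other has linear accuracy at most $1/2+\varepsilon$. The rule chooses the second with probability at least $1/2-o(1)$.
\end{corollary}

\head{Discussion.} Part (c) shows that evaluation becomes possible before learning does. Give $B$ tiles random balanced labels, and form each image from $\ell$ independent uniform tiles of one class. The gap is $1-1/\ell$. If $N\ll B$, almost every sampled image shares no tile with any other. A fresh view is unseen with probability $1-o(1)$, so even a supervised learner trained on the sample has expected accuracy $1/K+o(1)$. Yet once $N\gg B/\log B$, any given encoder can be evaluated without labels.

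\subsection{A Ladder under a Known Marginal}

The lower bound above exploits unknown view frequencies. To isolate the information carried by overlap, we now also give the metric the density $p$.

\begin{theorem}[Optimal Factor with a Known Marginal]\label{thm:ladder}
Let $t\ge1$ be an integer, and suppose that metrics and selection rules receive $p$.
\begin{enumerate}
\item[(a)] If $N\gg B^{1-1/t}$, the factor $\rho_t=\coth^2(t\artanh\sqrt\gamma)$ is attainable for $\Lsq$.
\item[(b)] If $N\ll B^{1-1/(t+1)}$, every factor $\rho<\rho_t$ is ruled out, for both $\Lsq$ and $\Err$. This holds for tile cropping with a uniform marginal.
\end{enumerate}
\end{theorem}

The optimal factor therefore drops at $N\asymp B^{1/2},B^{2/3},B^{3/4},\dots$ and is constant in between. These are the sample sizes at which clusters of two, three, four, and more overlapping samples first appear in the uniform model. For $\gamma=0.01$, the first four factors are about $100$, $25.5$, $11.7$ and $6.9$. For small $\gamma$, a constant factor requires clusters of order $1/\sqrt\gamma$ samples.

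For the lower bound, we attach the errors of the two encoders to each class along two weighted paths. The paths differ only in one final edge, which no cluster of $t$ samples can detect. With $\beta=\artanh\sqrt\gamma$, their masses are proportional to $\tanh(t\beta)$ and $\coth(t\beta)$. The ratio of these masses equals the Chebyshev upper bound.

\section{Applications to Linear Accuracy and Existing Metrics}\label{sec:applications}

Linear evaluation usually reports classification accuracy. Our lower bounds already cover it, and the upper bounds extend as follows.

\begin{theorem}[Guarantees for Linear Accuracy]\label{thm:accuracy}\leavevmode
\begin{enumerate}
\item[(a)] If $N\gg B/\log B$, the factor $1$ is attainable for $\Err$ without knowledge of $p$.
\item[(b)] Suppose that $N\gg B^{1-1/t}$, and that either $t=1$ or $p$ is known. Then $2\rho_t+1$ is attainable for $\Err$. For every $\rho>\rho_t$, there is $e_0>0$ such that $\rho$ is attainable over encoders with $\Err(f)\le e_0$.
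\end{enumerate}
\end{theorem}

The encoders in Theorems~\ref{thm:jump}(b) and~\ref{thm:ladder}(b) can be given arbitrarily small error. Thus the constants in Table~\ref{tab:main} are also exact for classification error in the limit of accurate encoders.

\head{Confusion-Based Metrics.} ARC and its generalized variants, computed with a random initial encoder, are metrics in our sense. With $N\ll B/\log B$, none of them has a better worst-case factor than $\Phi(S_1)$. ARC itself also behaves differently from an estimate of risk. When $\alpha=0$ and each class is sampled at least twice, the perfect encoder $f=\mathbf e_y$ has confusion ratio $1$ as defined by \citet{zhang2025}. It therefore receives the lowest possible ARC score.

\head{Scatter-Based Metrics.} Up to centering and regularization, LiDAR \citep{thilak2024} uses the same generalized eigenvalues as $\Phi(S_1)$, and it summarizes them by an effective rank. Theorem~\ref{thm:jump} shows that this spectrum contains a minimax optimal metric below the threshold, namely the average of its $K$ smallest values in our normalization.

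\section{Conclusion}

We determined how well downstream performance can be predicted without labels under augmentation overlap. With an unknown view marginal, the optimal factor jumps from $1/\gamma$ to $1$ at $N\asymp B/\log B$. With a known marginal, it decreases through the values $\coth^2(t\artanh\sqrt\gamma)$ as larger clusters of overlapping samples appear. We have not determined the factor at the critical scales themselves, or the exact constant for the classification error of inaccurate encoders. Since $B$ is very large for common image augmentations, a better guarantee at practical sample sizes will need assumptions beyond overlap.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sandwich}}

Let $\mu_k=\E[f(x)\mid y=k]$. The normal equations give
\[
\Lsq(f)=1-\frac1{K^2}\sum_k\mu_k^\top\Sigma^{-1}\mu_k
=1-\frac1K\operatorname{tr}\big(I-\Sigma^{-1/2}S\Sigma^{-1/2}\big),
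\]
because $\Sigma-S=K^{-1}\sum_k\mu_k\mu_k^\top$. The matrix inside the trace is positive semidefinite and has rank at most $K$. Its trace is therefore the sum of its $K$ largest eigenvalues, and $\Lsq(f)=\Phi(S)$.

Let $\Pi$ denote conditional expectation given $y$, and take inner products with respect to the view marginal. The operator $L$ is self-adjoint, it satisfies $L\Pi=0$, and its quadratic form is the left side of Assumption~\ref{ass:gap}. Since $\langle g,Pg\rangle=\E(\E[g\mid\bar x])^2\ge0$, we have $L\preceq I-P\preceq I$. Hence the spectrum of $L$ on the range of $I-\Pi$ lies in $[\gamma,1]$.

Put $\beta=\artanh\sqrt\gamma$. Then $T_t(\frac{1+\gamma}{1-\gamma})=\cosh(2t\beta)$. We have $Q_t(0)=0$, and for $\lambda\in[\gamma,1]$,
\[
1\ge Q_t(\lambda)\ge\frac{\cosh(2t\beta)-1}{\cosh(2t\beta)+1}=\frac1{\rho_t}.
\]
Thus $Q_t(L)\preceq I-\Pi\preceq\rho_tQ_t(L)$. Applying this to linear combinations of the coordinates of $f$ gives the matrix inequality. The last claim follows because $\Phi$ is monotone and homogeneous. \qed

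\subsection{Proof of Lemma~\ref{lem:walk}}

We use two facts about a Poisson batch $\mathcal B$ of mean size $n$ \citep[Theorems 4.1 and 18.7]{last2017}. If $\bar x$ is an independent natural sample, then for integrable $G$ and square-integrable $F$,
\begin{align}
\E\sum_{\bar x_i\in\mathcal B}G(\bar x_i,\mathcal B-\bar x_i)&=n\,\E\,G(\bar x,\mathcal B),\label{eq:mecke}\\
\Var F(\mathcal B)&\le n\,\E\big(F(\mathcal B+\bar x)-F(\mathcal B)\big)^2.\label{eq:poincare}
\end{align}
All integrals below are with respect to $\nu$. Write $a_i=a_{\bar x_i}$ and $Ah(\bar x)=\int a_{\bar x}h$.

\subsubsection{The Common Scheme}

In each case we define weights $w_i(x)$ from a batch. For a signed density $u$, put
\[
(u\widehat P)(x')=\sum_ia_i(x')\int uw_i.
\]
We also choose a positive function $\tilde p$ and set $\|u\|^2=\int u^2/\tilde p$. For fixed $u$ and $|h|\le1$, we will show that
\begin{equation}\label{eq:step}
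\E\!\int(u\widehat P)h=\int u\chi Ph,\qquad
\Var\!\int(u\widehat P)h\le\frac{\Gamma_1}{n}\|u\|^2,\qquad
\E\|u\widehat P\|^2\le\Gamma_2\|u\|^2,
\end{equation}
where $\chi:\X\to[0,1]$ is deterministic.

From the first batch, form $u_1=n^{-1}\sum_iAg_0(\bar x_i)\,a_i$. The mean and variance of a Poisson sum give
\[
\E u_1=p\,Pg_0,\qquad \E u_1^2\le p^2+p/n,\qquad \Var\int u_1h\le1/n.
\]
From batch $j\ge2$, form $u_j=(u_{j-1}g_{j-1})\widehat P$. The estimator is $\widehat Y=\int u_sg_s$.

Define $h_s=g_s$ and $h_{j-1}=g_{j-1}\chi Ph_j$, so that $|h_j|\le1$. By \eqref{eq:step}, the conditional mean of $\widehat Y$ given the first $j$ batches is $\int u_jh_j$. Hence $\E\widehat Y=\E\prod_{j=0}^sg_j(x_j)\prod_{j=1}^{s-1}\chi(x_j)$. Bounding the difference from the target, and summing the variances of the martingale increments, we obtain
\begin{equation}\label{eq:scheme}
|\mathrm{bias}|\le(s-1)\int p(1-\chi),\qquad
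\Var\widehat Y\le\frac1n+\frac{\Gamma_1}{n}\,\E\|u_1\|^2\sum_{j=2}^s\Gamma_2^{j-2}.
\end{equation}

\subsubsection{Known Marginal}

Take $\tilde p=p+\delta/B$ and $w_i=a_i/(n\tilde p)$. The first identity in \eqref{eq:step} holds with $\chi=p/\tilde p$, and $\int p(1-\chi)\le\delta$.

Let $U(\bar x)=\int ua_{\bar x}/\tilde p$. Since $a_{\bar x}$ is a probability density, Jensen's inequality gives $\E U^2\le\int u^2p/\tilde p^2\le\|u\|^2$. Now $u\widehat P=n^{-1}\sum_iU(\bar x_i)a_i$, so we can take $\Gamma_1=1$. By Cauchy--Schwarz and $a_{\bar x}\le1$,
\[
\E(u\widehat P)(x')^2=\big(\E\,a_{\bar x}(x')U\big)^2+\frac1n\E\big[a_{\bar x}(x')^2U^2\big]
\le\Big(p(x')+\frac1n\Big)\E\big[a_{\bar x}(x')U^2\big].
\]
Dividing by $\tilde p(x')$ and integrating gives $\Gamma_2=1+B/(\delta n)$. Also $\E\|u_1\|^2\le1+B/n\le\Gamma_2$. Part (a) follows from \eqref{eq:scheme}.

\subsubsection{Unknown Marginal}

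Take $\tilde p=p+1/n$, which is used only in the analysis. Put
\[
C=e^{4R},\qquad d_j=\frac{2(-4R)^j\,j!}{(2j+2)!},\qquad c_j=1-d_j.
\]
Then $c_0=0$. Since $(2j+2)!\ge2((j+1)!)^2$, we have $|d_j|\le C/(j+1)$ and $|c_j|\le2C$. For $D\sim\Poi(\lambda)$,
\begin{equation}\label{eq:poisson}
\E\,d_D=e^{-\lambda}\Big(\frac{\sin\sqrt{R\lambda}}{\sqrt{R\lambda}}\Big)^2,\qquad
\E(1+D)^{-2}\le\min\Big\{1,\frac2{\lambda^2}\Big\}\le\frac6{(1+\lambda)^2}.
\end{equation}
The identity follows from the power series of $\sin^2$. The bound uses $(1+D)^{-2}\le2/((D+1)(D+2))$.

Given the batch and a view $x$, let $\xi_i$ be independent Bernoulli variables with means $a_i(x)$, and let $D_x=\sum_i\xi_i$. Define
\[
w_i(x)=\E_\xi\big[\xi_i\,c_{D_x}/D_x\big],\qquad 0/0=0.
\]
Averaged over the batch, $D_x$ is $\Poi(np(x))$. Given $D_x$, the samples with $\xi_i=1$ are independent draws from the law of $\bar x$ given $x$. So the first identity in \eqref{eq:step} holds with $\chi(x)=1-\E\,d_{D_x}$. By \eqref{eq:poisson}, $\chi\in[0,1]$ and $p(1-\chi)\le1/(Rn)$. Hence $\int p(1-\chi)\le B/(Rn)$.

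For the variance, write $\int(u\widehat P)h=\int u(x)\,\E_\xi[c_{D_x}\bar h_x]$. Here $\bar h_x$ is the average of $Ah(\bar x_i)$ over the samples with $\xi_i=1$, and it is zero if there are none. One more such sample changes $c_{D_x}\bar h_x$ by at most
\[
\frac2{1+D_x}+|d_{D_x}|+|d_{D_x+1}|\le\frac{4C}{1+D_x}.
\]
An added sample $\bar x$ has $\xi=1$ with probability $a_{\bar x}(x)$. By \eqref{eq:poincare}, Jensen's inequality and \eqref{eq:poisson},
\[
\Var\int(u\widehat P)h\le16C^2n\int u^2p\,\frac6{(1+np)^2}\le\frac{96C^2}n\|u\|^2.
\]

For the norm, let $\psi_x(\mathcal B)=\E_\xi(1+D_x)^{-2}$. Cauchy--Schwarz and Jensen's inequality give
\[
(u\widehat P)(x')^2\le4C^2\Big(\sum_ja_j(x')\Big)\sum_ia_i(x')\int u(x)^2a_i(x)\,\psi_x(\mathcal B-\bar x_i)\,d\nu(x).
\]
Adding a sample cannot increase $\psi_x$. Therefore \eqref{eq:mecke} implies $\E[\psi_x(\mathcal B)\sum_ja_j(x')]\le np(x')\,\E\psi_x(\mathcal B)$. We apply \eqref{eq:mecke} to the sum over $i$ above and bound the term $j=i$ by $1$. This gives
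\[
\E(u\widehat P)(x')^2\le24C^2n\,(1+np(x'))\,\E\Big[a_{\bar x}(x')\int\frac{u^2a_{\bar x}}{(1+np)^2}\Big].
\]
Dividing by $\tilde p(x')$ and integrating yields
\[
\E\|u\widehat P\|^2\le24C^2n^2\int\frac{u^2p}{(1+np)^2}\le24C^2\|u\|^2.
\]
We can thus take $\Gamma_1=\Gamma_2=96C^2$. Finally $\E\|u_1\|^2\le\int p=1$, and part (b) follows from \eqref{eq:scheme}. \qed

\subsection{Proof of Theorem~\ref{thm:jump} and Corollary~\ref{cor:chance}}

\subsubsection{The Upper Bound}\label{app:upper}

The stationary walks of $P$ and $P_0$ can be coupled to agree for $s$ steps with probability at least $1-s\alpha$. Thus Lemma~\ref{lem:walk} also estimates expectations along the $P_0$-walk, with extra bias at most $2s\alpha$. Each entry of $\Sigma$ and $S_t$ is a fixed linear combination of such expectations with $s\le t$.

Use $t$ batches of mean size $n=N/(2t)$. They fit in the sample with probability $1-o(1)$. For (a), take $t=1$. For (c), take a constant $t$ with $\rho_t\le1+\varepsilon/2$, and choose $B/n\ll R\ll\log B$. In both cases, Chebyshev's inequality shows that all entries are estimated within $O(\alpha)+o(1)$ with probability $1-o(1)$. This holds uniformly over instances and encoders.

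The value $\Phi(S_t)$ is uniformly continuous in $(\Sigma,S_t)$ on bounded sets with $\Sigma\succeq\sigma I/2$. Substituting the symmetrized estimates therefore approximates it to any required accuracy, for small $\alpha$ and large $B$. Lemma~\ref{lem:sandwich} and $\Phi(S_t)\le1$ now give (a) and (c).

\subsubsection{Two Competing Encoders}\label{app:encoders}

Both lower bounds use the following setting. The view space is a set of at most $B$ tiles. A natural sample is an $\ell$-tuple of tiles, and the augmentation returns a uniformly random coordinate. Its size is at most $B$.

Classes are indexed modulo $K$. The two encoders output basis vectors of $\mathbb R^K$, and the pair of their output indices is the \emph{color} of a view. A view of color $(k,k)$ has label $k$. A view of color $(k+1,k)$ has either label $k$, in which case $f_1$ is wrong, or label $k+1$, in which case $f_2$ is wrong. All masses will be invariant under cyclic shifts of the classes. Both encoders then have $\Sigma=I/K$ and are admissible. If $e_j$ is the mass on which $f_j$ is wrong, then
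\begin{equation}\label{eq:errors}
\Err(f_j)=\min\{e_j,1-e_j\},\qquad \Lsq(f_j)=2e_j(1-e_j).
\end{equation}
We construct two random instances, called worlds, such that $f_j$ is the worse encoder in world $j$ with probability $1-o(1)$. Suppose that the inputs to a rule have total variation distance $o(1)$ between the worlds. Then its average probability of choosing the worse encoder is at least $1/2-o(1)$, and so is its probability on some fixed instance.

\subsubsection{The Lower Bound}

More samples can only help, so assume $N\ge\sqrt B$. Fix $\ell\ge2$, $\theta>1$ and a small $\eta>0$. Put $\kappa=(\theta-1)/\ell$ and $V=\lfloor B/K\rfloor-1$.

\head{Instances.} There are hubs $o_k$ of color $(k,k)$, and views $x_{k,i}$ of color $(k+1,k)$ for $1\le i\le V$. Each $x=x_{k,i}$ has three natural samples,
\[
(x,o_k,\dots,o_k),\qquad(x,o_{k+1},\dots,o_{k+1}),\qquad(x,\dots,x).
\]
Their weights are the coordinates of $r_i/K$, where $r_i$ is a nonnegative multiple of one of
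\[
v_1=(1,0,\kappa),\quad v_1'=(1,0,0),\quad v_2=(0,1,\kappa),\quad v_2'=(0,1,0).
\]
The data distribution is proportional to these weights. Each view takes the label of the hub with which it occurs, so $\alpha=0$.

From any non-hub view of positive mass, $P$ moves to its hub with probability at least
\[
\frac{\ell^{-1}(1-1/\ell)}{\ell^{-1}+\kappa}=\frac{1-1/\ell}\theta=:\gamma_0.
\]
The left side of Assumption~\ref{ass:gap} is therefore at least $\gamma_0\E(g(x)-g(o_{y(x)}))^2\ge\gamma_0\E\Var(g\mid y)$.

\head{Moment Matching.} Let $J=\lceil\log B\rceil$, $c=1/(6e(1+\kappa))$ and $0<c_0<c$. Take the $J+1$ Chebyshev extremal points of the interval $[c_0/J,cJ]$. Let $\zeta$ be the signed measure that gives each point the value at $0$ of its Lagrange basis polynomial. Then
\begin{equation}\label{eq:moments}
\int d\zeta=1,\qquad\int\lambda^j\,d\zeta(\lambda)=0\quad(1\le j\le J).
\end{equation}
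The weights alternate in sign because $0$ lies outside the interval. Interpolating the Chebyshev polynomial of the interval thus gives the total variation norm
\[
\|\zeta\|=\cosh\Big(2J\artanh\frac{\sqrt{c_0/c}}J\Big)\le\cosh\big(2\artanh\sqrt{c_0/c}\big)=\frac{c+c_0}{c-c_0}.
\]
Choose the constant $c_0$ so that this is at most $1+\eta$. Write $\zeta=\zeta_+-\zeta_-$, with total masses $z_+$ and $z_-$. Then $z_+-z_-=1$ and $z_-\le\eta/2$.

In world 1, the vectors $r_i$ are independent with the following law. For each $v\in\{v_1,v_2'\}$, the value $\lambda v$ has probability $N\zeta_+(\{\lambda\})/(V\lambda)$. For each $v\in\{v_1',v_2\}$, it has probability $N\zeta_-(\{\lambda\})/(V\lambda)$. The remaining probability is placed at $0$. This is valid because the assigned probabilities sum to $O(NJ/V)=o(1)$. World 2 exchanges $\zeta_+$ and $\zeta_-$.

The total weight in each of the four directions has variance $O(NJ)=o(N^2)$. With probability $1-o(1)$, the overall weight is therefore $(2+\kappa)\|\zeta\|N+o(N)$, and in world 1,
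\begin{equation}\label{eq:masses}
e_1=\frac{\theta z_++z_-}{(2\ell+\theta-1)\|\zeta\|}+o(1),\qquad
e_2=\frac{z_++\theta z_-}{(2\ell+\theta-1)\|\zeta\|}+o(1).
\end{equation}
In world 2 these values are exchanged.

\head{Indistinguishability.} Give the rule independent Poisson counts of the natural samples, with the weights as means. With probability $1-o(1)$ there are at least $N$ points, and $N$ of them chosen in random order form an i.i.d.\ sample. It is thus enough to compare the counts. Their division among the values of $k$ is uniform in both worlds. After summing over $k$, we are left with $V$ independent vectors in $\mathbb N^3$.

In the convolution algebra $\ell^1(\mathbb N^3)$, the product Poisson law with mean vector $\lambda v$ is $\exp(\lambda D_v)$. Here $D_v=\sum_{j=1}^3v(j)(\delta_{\mathbf e_j}-\delta_0)$, which has norm at most $2(1+\kappa)$ in our four directions. The laws of one count vector in the two worlds differ by
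\[
\frac NV\sum_{j\ge0}\frac{D_{v_1}^j-D_{v_1'}^j+D_{v_2'}^j-D_{v_2}^j}{j!}\int\lambda^{j-1}\,d\zeta(\lambda).
\]
The term $j=0$ vanishes. The term $j=1$ vanishes because $v_1-v_1'+v_2'-v_2=0$. The terms $2\le j\le J+1$ vanish by \eqref{eq:moments}. For $j>J$, we have $(2(1+\kappa)cJ)^j/j!\le3^{-j}$. The difference thus has norm $O(3^{-J}N/V)$. Over all $V$ vectors, the total variation distance is $O(N/B)=o(1)$. The augmentation and the encoders are identical in the two worlds.

\head{Choice of Parameters.} For (b), take $\theta=(1-1/\ell)/\gamma$, so that $\gamma_0=\gamma$. For large $\ell$ and small $\eta$, the errors in \eqref{eq:masses} are arbitrarily small but stay bounded away from zero as $B\to\infty$. Their ratio is arbitrarily close to $1/\gamma$. By \eqref{eq:errors}, every $\rho<1/\gamma$ is ruled out.

For Corollary~\ref{cor:chance}, take $\theta=2\ell-1$ with $\ell$ large, and let $\gamma=\gamma_0$. For small $\eta$, the errors are arbitrarily close to $1/2$ and $1/(4\ell-2)$. All natural samples that contain a given hub are adjacent. Every other sample of positive weight in that class is adjacent to one of them, so the diameter is at most $3$. \qed

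\subsection{Proof of Theorem~\ref{thm:ladder}}

\subsubsection{The Upper Bound}

Repeat Appendix~\ref{app:upper} with Lemma~\ref{lem:walk}(a) and a small constant $\delta$. The bias is $O(\delta+\alpha)$. The variance tends to zero for every $s\le t$, because $n\to\infty$ and $B^{t-1}/n^t\to0$.

\subsubsection{The Lower Bound}

Fix $\rho<\rho_t$. Choose $\beta$ such that $\tanh\beta$ is rational, $\gamma'=\tanh^2\beta>\gamma$, and $\coth^2(t\beta)>\rho$. We use the setting of Appendix~\ref{app:encoders}.

\head{Step 1: The Two Worlds.} Let $\Omega$ be a large integer, and define the rational weights
\[
\omega_{-1}=\Omega,\qquad
\omega_i=\tanh((i+1)\beta)-\tanh(i\beta)\quad(0\le i<t),\qquad
\omega_t=\coth(t\beta)-\tanh(t\beta).
\]
A \emph{short arm} is the path on $-1,0,\dots,t$ in which the edge $\{i,i+1\}$ has weight $\omega_i$. A \emph{long arm} also contains the vertex $t+1$. For each class, join one long and one short arm at their vertex $-1$, called the hub. Let $H$ be the disjoint union of these $K$ graphs.

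Odd vertices are \emph{view types}, and even vertices are \emph{sample types}. Let $\deg$ denote weighted degree, and let $Z$ be the total edge weight. Then $\pi=\deg/Z$ is a probability distribution on each of the two sets of types.

In class $k$, the hub has color $(k,k)$. The other view types have color $(k+1,k)$ on the first arm and color $(k,k-1)$ on the second. In world $j$, the $j$-th arm of every class is long. The view types on an arm, apart from the hub, have total degree $\sum_{i\ge0}\omega_i$, summed over the edges of that arm. This equals $\tanh(t\beta)$ for a short arm and $\coth(t\beta)$ for a long arm. Each color $(k+1,k)$ occupies one arm of each length, so the color masses are the same in both worlds.

Choose $n\in[B/2,B]$ such that $n_u=n\pi(u)$ is an integer for every view type $u$. Assign types to $n$ views uniformly at random, with exactly $n_u$ views of type $u$. To generate a natural sample, first draw a sample type from $\pi$. Then, independently for each of the $\ell$ coordinates, draw a neighboring view type in proportion to the edge weights, and a uniform view of that type.

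The view marginal is uniform, and $\alpha=0$. In world 1,
\[
e_1=K\coth(t\beta)/Z,\qquad e_2=K\tanh(t\beta)/Z,
\]
and world 2 exchanges these values. For large $\Omega$, both are arbitrarily small. By \eqref{eq:errors}, the ratio between the two encoders then exceeds $\rho$ for both criteria.

\head{Step 2: The Spectral Gap.} Write $s_i=\sinh(i\beta)$ and $c_i=\cosh(i\beta)$, and let $\omega_{ij}$ be the weight of the edge $\{i,j\}$. Put $\varphi_i=s_i$ for $0\le i\le t$ and $\varphi_{t+1}=c_1s_t$. We claim that on both arms,
\begin{equation}\label{eq:super}
\sum_{j\sim i}\omega_{ij}\varphi_j\le\deg(i)\,\varphi_i/c_1\qquad(i\ge1).
\end{equation}
Indeed, $\omega_i=s_1/(c_ic_{i+1})$ for $0\le i<t$, and $\omega_t=1/(s_tc_t)$. For $1\le i<t$, both sides of \eqref{eq:super} equal $2s_1s_i/(c_{i-1}c_{i+1})$. At $i=t$ we use
\[
\omega_{t-1}\Big(\frac{s_t}{c_1}-s_{t-1}\Big)=\frac{s_1^2}{c_1c_t}=\omega_t\Big(c_1s_t-\frac{s_t}{c_1}\Big).
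\]
This gives equality on the long arm and strict inequality on the short arm. At $i=t+1$, equality holds by the definition of $\varphi_{t+1}$.

For numbers $g_j$ on the view types of an arm, Cauchy--Schwarz and two uses of \eqref{eq:super} give
\begin{equation}\label{eq:hardy}
\sum_{i\ge2\text{ even}}\frac{\big(\sum_{j\sim i}\omega_{ij}g_j\big)^2}{\deg(i)}
\le\frac1{c_1}\sum_{i\ge2\text{ even}}\sum_{j\sim i}\omega_{ij}\varphi_i\frac{g_j^2}{\varphi_j}
\le(1-\gamma')\sum_{j\ge1\text{ odd}}\deg(j)\,g_j^2.
\end{equation}
If $g_{-1}=0$, the corresponding term for $i=0$ is $\omega_0^2g_1^2/(\Omega+\omega_0)\le\deg(1)g_1^2/\Omega$.

Now let $g$ be any function on views. Subtract a constant in each class so that $g$ averages to zero over the hub type. This changes neither side of Assumption~\ref{ass:gap}. Two crops select the same coordinate with probability $1/\ell$, so
\[
\langle g,Pg\rangle=\frac1\ell\,\E g^2+\Big(1-\frac1\ell\Big)\E\big(\E[g\mid\text{sample type}]\big)^2.
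\]
Apply \eqref{eq:hardy} and the bound for $i=0$ to the type averages of $g$. The last expectation is then at most $(1-\gamma'+1/\Omega)\E g^2$. Hence the gap is at least $(1-1/\ell)(\gamma'-1/\Omega)$, which exceeds $\gamma$ for large constants $\ell$ and $\Omega$.

\head{Step 3: Small Clusters Have the Same Law.} A \emph{cluster} is a bipartite tree of view nodes and at most $t$ sample nodes, in which every sample node has degree $\ell$. Consider homomorphisms $\tau$ into $H$ that send view nodes to view types. Give each one probability $W(\tau)/Z$, where
\[
W(\tau)=\prod_{\text{edges }e}\omega(\tau(e))\prod_{\text{nodes }v}\deg(\tau(v))^{1-d(v)}
\]
and $d(v)$ is the degree of $v$ in the tree. Summing over the image of a leaf gives the same formula for the tree without that leaf. So this is a probability law, and every node has marginal $\pi$. We call it the \emph{tree law}. We claim that the colors of the view nodes have the same joint law in both worlds.

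First consider a tree with at most $t$ sample nodes, mapped into a single arm with $\deg(-1)=\Omega$. For a nonempty set $A$ of view nodes, let $F(A)$ be the total weight of the homomorphisms that send all of $A$ to the hub. Summing out leaves reduces the tree to the smallest subtree containing $A$. If $|A|\ge2$, every remaining node lies on a path of length at most $2t$ between two nodes of $A$. In all cases, every remaining node is within distance $t$ of $A$, so its image is at most $t-1$. These vertices have the same degrees, and the same edges among them, in the long and the short arm. Hence $F(A)$ is the same for both arms. By inclusion--exclusion, so is the total weight $F^*(A)$ of the homomorphisms that send \emph{exactly} the set $A$ to the hub.

Now take a coloring of a cluster in which some node has color $(k,k)$. The image must lie in class $k$, and the nodes of this color are exactly those sent to the hub. Delete these nodes. To each remaining component, reattach its deleted neighbors as marked leaves, and call the result a piece. Each piece has a marked leaf and must be mapped into a single arm. The probability of the coloring is therefore
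\[
\frac1Z\prod_{\text{deleted }v}(2\Omega)^{1-d(v)}\prod_{\text{pieces}}\ \sum_{\substack{\text{arms of class }k\text{ consistent}\\\text{with the colors of the piece}}}F^*(\text{marked leaves}).
\]
This is the same in both worlds.

Finally, take a coloring that uses no hub color. The image then lies in one arm, so the coloring has probability zero unless it is constant. Fix one view node. The probability of a constant coloring equals the mass of its color, minus the probabilities of the colorings that give this node that color and use a hub color elsewhere. All these terms agree in the two worlds, which proves the claim.

\head{Step 4: From Clusters to the Whole Sample.} Partition the $N\ell$ coordinates of the sample into blocks of equal views, and call this partition the \emph{pattern}. The types were assigned uniformly at random, and the color counts agree. Given the pattern and the colors of its blocks, the sample and the two encoders therefore have the same conditional law in both worlds. It suffices to compare colored patterns.

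A pattern defines a bipartite multigraph of samples and blocks. Call the pattern \emph{good} if all components of this graph are clusters. Let $U$ be the law of the pattern of $N\ell$ independent uniform views. Under $U$, a component with more than $t$ samples exists with probability $O(N^{t+1}/n^t)=o(1)$. A cycle through $j$ samples, for $1\le j\le t$, exists with probability $O((N/n)^j)=o(1)$. So the pattern is good with $U$-probability $1-o(1)$.

Consider a good pattern with $b$ blocks, together with an assignment $\tau$ of types to its samples and blocks. Let $b_u$ be the number of blocks of type $u$, and write $(n)_b=n(n-1)\cdots(n-b+1)$. There are $\prod_u(n_u)_{b_u}$ ways to choose the views. The actual probability of the pattern and $\tau$ is thus
\[
\underbrace{(n)_b\,n^{-N\ell}}_{U(\text{pattern})}\ \cdot\prod_{\text{components}}\frac{W(\tau)}Z\ \cdot\ r(\tau),
\qquad r(\tau)=\frac{\prod_u\prod_{j<b_u}(1-j/n_u)}{\prod_{j<b}(1-j/n)}.
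\]
Put $\psi(z)=\int_0^z\log(1-w)\,dw$. Since $b\le N\ell=o(n)$,
\[
\log r=n\Big(\sum_u\pi(u)\psi(b_u/n_u)-\psi(b/n)\Big)+O(N/n).
\]
Expand $\psi$ around $b/n$. The linear terms cancel, and $|\psi''|\le2$ on $[0,1/2]$. Hence
\[
|\log r|=O\Big(\frac Nn+\frac1n\sum_u\big(b_u-b\pi(u)\big)^2\Big).
\]
Under independent tree laws, $b_u$ has mean $b\pi(u)$ and variance $O(N)$, because the components have bounded size. Thus $\E|\log r|=O(N/n)=o(1)$, uniformly over good patterns.

The actual law is therefore within total variation distance $o(1)$ of the following one: draw a good pattern from $U$, and apply the tree law independently to its components. By Step 3, this produces the same colored pattern law in both worlds. Hence $\rho$ is ruled out. \qed

\subsection{Proof of Theorem~\ref{thm:accuracy}}

For a head $h$, let $q_k$ be the law of $h(x)$ given $y=k$. Let $\err(h)$ be its error after the best permutation of its outputs. Linear heads are closed under such permutations, so $\Err(f)=\inf_h\err(h)$.

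The sets on which two heads disagree are Boolean combinations of boundedly many half-spaces of $\mathbb R^m$. Their VC dimension is therefore bounded in terms of $K$ and $\sigma$. By the $\varepsilon$-net theorem \citep{haussler1987}, a constant number of independent views meets every such set of mass greater than $\varepsilon$, with probability at least $1-\varepsilon$. Set aside these views, and keep one head for each labeling of them that some head produces. This gives a list $\mathcal H$ of bounded length with
\[
\Err(f)\le\min_{h\in\mathcal H}\err(h)\le\Err(f)+\varepsilon.
\]
We use the remaining samples for Lemma~\ref{lem:walk}, and we rescale $\varepsilon$ at the end.

\head{Part (a).} Fix $h\in\mathcal H$. For $r\le K$ and outputs $b_1,\dots,b_r$, consider the moment
\[
\frac1K\sum_k\prod_{j=1}^rq_k(b_j).
\]
Since $\|P_0^s-\Pi\|\le(1-\gamma)^s$, it is within $r(1-\gamma)^s$ of the probability that $h$ takes the values $b_1,\dots,b_r$ at times $0,s,\dots,(r-1)s$ of the $P_0$-walk. Choose $s$ large and then $\alpha$ small. Lemma~\ref{lem:walk}(b) then estimates all these moments, for all $h\in\mathcal H$, to any fixed accuracy.

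For every vector $w$, the moments determine the first $K$ power sums of the numbers $\langle w,q_k\rangle$. By Newton's identities, they determine the polynomial $\prod_k(z-\langle w,q_k\rangle)$ in $(z,w)$, and hence the multiset $\{q_k\}$. The space of these multisets is compact, so the inverse of the moment map is uniformly continuous. Also, $\err(h)$ is a continuous function of the multiset. Choosing the multiset whose moments are closest to the estimates thus estimates $\err(h)$ to any required accuracy. Minimizing over $\mathcal H$ proves (a).

\head{Part (b).} Let $G$ and $G_t$ be the traces of $S$ and $S_t$ for the function $\mathbf e_{h(x)}$. Then $G=1-K^{-1}\sum_k\|q_k\|^2$, and Lemma~\ref{lem:sandwich} gives $G_t\le G\le\rho_tG_t$. Let $\Delta$ be the total variation distance between the law of $h(x)$ and the uniform law. Clearly $\Delta\le\err(h)$.

Let $\eta_k$ be the error in class $k$ under the best permutation. Then $2\eta_k(1-\eta_k)\le1-\|q_k\|^2\le2\eta_k$ and $\eta_k\le K\err(h)$. Averaging gives
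\begin{equation}\label{eq:gini}
2\err(h)\big(1-K\err(h)\big)\le G\le2\err(h).
\end{equation}
We can make the output of $h$ uniform by changing it at random with overall probability $\Delta$. The new conditional laws $q_k'$ form a doubly stochastic matrix, which is a convex combination of permutation matrices. Therefore
\[
1-\err(h)\ge\frac1K\sum_k\langle q_k,q_k'\rangle\ge1-G-\Delta.
\]
It follows that the score $M_h=\max\{G_t/2,\Delta\}$ satisfies $M_h\le\err(h)\le(2\rho_t+1)M_h$. Lemma~\ref{lem:walk} estimates $M=\min_{h\in\mathcal H}M_h$ to any fixed accuracy, so the factor $2\rho_t+1$ is attainable.

Finally, suppose that $\Err(f)\le e_0$, and take $\varepsilon\le e_0$. A head $h$ that attains $M$ has $\err(h)\le2(2\rho_t+1)e_0$. For small $e_0$, inequality \eqref{eq:gini} then gives
\[
\Err(f)\le\err(h)\le\frac{\rho_tM}{1-2K(2\rho_t+1)e_0}\le\rho M.\qquad\qed
\]

\end{document}
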